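# Sample Complexity of Networked Control over Unknown Fading Channels, With and Without Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Control loops are increasingly closed over wireless links whose statistics are known only through measurements. For independent packet losses, Gatsis and Pappas showed that about $\Delta^{-2}$ packet outcomes decide whether a loop with stability margin $\Delta$ is mean square stable. They left correlated channels open. We treat Rayleigh fading with an unknown Doppler spectrum, without a Markov or parametric approximation, and find that the answer depends on what is recorded. Let the spectrum have dynamic range at most $H$ and a bounded number of peaks. For every log-concave loss curve, $\Theta(\Delta^{-2}\log(1/\delta))$ samples of the complex channel gain are necessary and sufficient at confidence $1-\delta$. If the phase is discarded, no polynomial number of samples is enough. For small $\Delta$, any test based on packet outcomes and exact signal strengths needs $\exp(c\sqrt H\log^2(1/\Delta))$ samples. This holds for every nonconstant monotone loss curve. For the exponential curve, a test that uses packet outcomes alone attains the bound up to the value of $c$.

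## 1 Introduction

A plant controlled over a wireless link runs in open loop whenever packets are lost. If the statistics of the link are given, the effect on stability is well understood, both for independent losses [1,2] and for finite-state Markov channels [3,4]. In a deployed system those statistics have to be measured.

Gatsis and Pappas [5] asked how many measurements this takes. For independent losses they proved that $O(\Delta^{-2}\log(1/\delta))$ packet outcomes decide stability with confidence $1-\delta$, where $\Delta$ is the stability margin. They identified independence as the main limitation of their analysis. Radio channels are indeed correlated. Their standard description is Rayleigh fading, a stationary complex Gaussian gain whose Doppler spectrum is set by the motion of terminals and scatterers. The resulting losses are in general not Markov, and stability is governed by bursts too rare to appear in the data.

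Related work has treated unknown plant matrices [6] and controller design from independent samples of the modes or the noise [7,8]. Finite-state Markov jump systems are identified from data in [9]. Experiments show that detailed channel measurements predict packet delivery better than signal strength does [10], but the cause there is frequency selectivity, which plays no role here. We know of no earlier sample complexity result for stability over fading with an unknown Doppler spectrum.

We consider the plant of [5] over such a channel and express its stability through a single burst exponent (Section 2). We then compare three kinds of data: complex gains, signal strengths and packet outcomes (Section 3). For the exponential loss curve and small margins the outcome is as follows, where $H$ bounds the dynamic range of the spectrum.

| Recorded data | Sample complexity |
|---|---|
| Complex gains | $\Theta(\Delta^{-2}\log(1/\delta))$, for a fixed class of spectra |
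| Packet outcomes, with or without signal strengths | $\exp\big(\Theta(\sqrt H\log^2(1/\Delta))\big)$, for fixed $\delta$ |

The main finding is the second row. Under fading, the data used in [5] cannot decide stability at any polynomial rate. The first row shows that the phase restores the rate of the independent case. That row holds for every log-concave loss curve, and the lower bound in the second holds for every nonconstant monotone curve.

Several ingredients have precedents. For a threshold loss curve the burst exponent is a ball exponent of a Gaussian process, whose existence and continuity are studied in [11]. Our first estimator uses logarithms of averaged periodograms, as in [12], and the differentiation argument in Lemma 1 follows [13]. Hiding a sign on a long cycle is the idea behind lower bounds for determinantal processes [14], and a related effect occurs in multi-reference alignment [15]. Pairing polynomial approximation with moment matching goes back to [16,17]. The main new steps are to hide the sign inside a stationary spectrum while keeping its effect on stability, and to prove that it stays hidden in a single record of superpolynomial length.

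## 2 Model-based Networked Control over Fading Channels

As in [5], the state evolves according to

$$x_{k+1}=(1-\gamma_k)Ax_k+w_k,\qquad x_0=0, \tag{1}$$

where $\gamma_k=1$ if packet $k$ is delivered and $\gamma_k=0$ otherwise. The noise $w_k$ is i.i.d., centered and independent of the channel, with covariance $W\succ0$. The spectral radius satisfies $\rho(A)>1$. The system is *stable* if $\sup_k\mathbb E\|x_k\|^2<\infty$.

The channel gain $(y_k)$ is a stationary circularly symmetric complex Gaussian process with spectral density $S$, so that $\mathbb E\,y_{k+n}\bar y_k=\int e^{in\omega}S(\omega)$. Integrals written without a differential use the uniform probability measure on the circle. We denote the covariance of $(y_1,\dots,y_T)$ by $\Sigma_T(S)$. Given the gains, packets are lost independently with

$$\mathbb P(\gamma_k=0\mid y)=\psi(|y_k|).$$

The *loss curve* $\psi:[0,\infty)\to[0,1]$ is known, nonincreasing and not almost everywhere constant. Examples are the outage curve $\mathbf 1\{r\le r_0\}$, the exponential curve $e^{-\alpha r^2}$, and $\min\{1,\alpha_0e^{-\alpha r^2}\}$. All three are log-concave.

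We use three classical results.

- *Anderson's inequality* [18]. The centered Gaussian measure of a symmetric convex set does not increase when the covariance increases, or when the set is translated further along a ray.
- *The Gaussian correlation inequality* [19]. Any two symmetric convex sets are nonnegatively correlated under a centered Gaussian measure.
- *Szegő's theorem* [20]. If $S$ is bounded above and away from zero, then $T^{-1}\log\det\Sigma_T(S)\to\int\log S$.

The first two apply to $\prod_t\psi(|y_t|)$, which is a mixture of indicators of products of centered discs.

**Proposition 1.** *Let $B_T=\mathbb E\prod_{t=1}^T\psi(|y_t|)$ be the probability of $T$ consecutive losses. The burst exponent*

$$\theta(S)=-\lim_{T\to\infty}T^{-1}\log B_T$$

*exists and is at most $-\log B_1$. Put $\theta_*=2\log\rho(A)$. System (1) is stable if $\theta(S)>\theta_*$ and unstable if $\theta(S)<\theta_*$. For $\psi(r)=e^{-\alpha r^2}$ and bounded $S$,*

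$$\theta(S)=\int\log(1+\alpha S). \tag{2}$$

**Proof.** The correlation inequality gives $B_{T+T'}\ge B_TB_{T'}$, so the first claim follows from Fekete's lemma. Iterating (1), with $B_0=1$, gives

$$\mathbb E\|x_k\|^2=\sum_{j<k}B_j\operatorname{tr}\big(A^jW(A^j)^\top\big).$$

The $j$-th root of the summand tends to $e^{\theta_*-\theta(S)}$, and the root test applies. For the exponential curve $B_T=1/\det(I+\alpha\Sigma_T(S))$, and Szegő's theorem gives (2). ∎

We call $|\theta(S)-\theta_*|$ the *margin*. A constant spectrum $S\equiv s$ gives independent losses with some success rate $q$. In that case $\theta(s)=-\log(1-q)$, and our margin is that of [5] on a logarithmic scale. The function $\theta(s)$ is smooth. With $z$ standard complex Gaussian, its derivative is

$$\kappa(s)=\frac1s\left(1-\frac{\mathbb E[|z|^2\psi(\sqrt s|z|)]}{\mathbb E[\psi(\sqrt s|z|)]}\right), \tag{3}$$

which is positive because $\psi$ is nonincreasing and not constant.

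Suppose now that $S$ is known only to lie in the class $\mathcal S(H,J)$ of spectra with $1\le S\le H$ and at most $J$ peaks. The latter means that the circle splits into $2J$ closed arcs on each of which $S$ is monotone. The floor $S\ge1$ represents a white component, such as receiver noise, and fixes the unit of power. No smoothness or Doppler bandwidth is assumed.

We take $J\ge2$ and $\delta\le1/8$. We also assume that $\theta_*=\theta(s_0)$ for some $s_0>1$ with $H\ge2s_0$, so that the class contains both stable and unstable channels.

A test receives one of three records of length $N$:

- the complex gains and packet outcomes $(y_k,\gamma_k)$;
- the signal strengths and packet outcomes $(|y_k|,\gamma_k)$;
- the packet outcomes $\gamma_k$.

For each record, consider the least $N$ at which some test decides stability correctly with probability at least $1-\delta$, for every $S\in\mathcal S(H,J)$ of margin at least $\Delta$. We denote these numbers by

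$$N_{\rm gain}\le N_{\rm strength}\le N_{\rm packet}.$$

## 3 Sample-based Stability Analysis over Fading Channels

### 3.1 Stability Analysis Using Complex Gains

For a general loss curve there is no formula for $\theta$. The following regularity takes its place. Split the circle into $M$ equal half-open arcs $\Omega_1,\dots,\Omega_M$. For $u\in\mathbb R^M$, let $S_u$ equal $e^{u_j}$ on $\Omega_j$.

**Lemma 1.** *On spectra bounded above and away from zero, $\theta$ is nondecreasing and*

$$|\theta(S)-\theta(S')|\le\int|\log S-\log S'|. \tag{4}$$

*If $\psi$ is log-concave, then for each $u$ there is $a\in[0,1]^M$ such that, for all $v\in\mathbb R^M$,*

$$\Big|\theta(S_{u+v})-\theta(S_u)-\frac1M\sum_ja_jv_j\Big|\le\frac1{2M}\sum_jv_j^2. \tag{5}$$

**Proof.** Let $F(\Sigma)=-\log\mathbb E\prod_{t\le T}\psi(|y_t|)$ for $y\sim\mathcal{CN}(0,\Sigma)$. If $0\prec\Sigma\preceq\Sigma'$, then

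$$0\le F(\Sigma')-F(\Sigma)\le\log\det\Sigma'-\log\det\Sigma. \tag{6}$$

The left inequality is Anderson's. The right one holds because the density for $\Sigma'$ is at least $\det\Sigma/\det\Sigma'$ times the density for $\Sigma$. Monotonicity follows. Comparing both spectra with $\max(S,S')$ and applying Szegő's theorem gives (4).

For (5), take $T$ divisible by $M$, and let $C_u$ be the circulant matrix with eigenvalues $S_u(2\pi k/T)$. The trace norm of $C_u-\Sigma_T(S_u)$ is $o(T)$. This is immediate for trigonometric polynomials and extends to step functions by approximation in the mean. If $\Sigma,\Sigma'\succeq\lambda I$, comparison with $\Sigma+(\Sigma'-\Sigma)_+$ in (6) gives $|F(\Sigma')-F(\Sigma)|\le\|\Sigma'-\Sigma\|_1/\lambda$. Hence $F(C_u)/T\to\theta(S_u)$.

Write $C_u=\sum_je^{u_j}\Pi_j$, where the $\Pi_j$ are orthogonal projections of rank $T/M$, and let $V=\sum_jv_j\Pi_j$. Weight $\mathcal{CN}(0,C_{u+\lambda v})$ by $\prod_t\psi(|y_t|)$ and normalize. Under this law put $\zeta=C_{u+\lambda v}^{-1/2}y$. Differentiation gives

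$$\frac{d}{d\lambda}F(C_{u+\lambda v})=\operatorname{tr}V-\mathbb E\,\zeta^*V\zeta,\qquad
\frac{d^2}{d\lambda^2}F(C_{u+\lambda v})=\mathbb E\|V\zeta\|^2-\operatorname{Var}(\zeta^*V\zeta).$$

The density of $\zeta$ is $e^{-\|\zeta\|^2}$ times an even log-concave function. It therefore satisfies the Poincaré inequality $\operatorname{Var}g\le\frac12\mathbb E\|\nabla g\|^2$ [21]. Linear functions give $\mathbb E\zeta\zeta^*\preceq I$, and the quadratic form gives $\operatorname{Var}(\zeta^*V\zeta)\le2\mathbb E\|V\zeta\|^2$.

The second derivative thus has modulus at most $\operatorname{tr}V^2=(T/M)\sum_jv_j^2$. The first derivative at zero is $(T/M)\sum_ja_jv_j$, where $a_j=1-(M/T)\mathbb E\|\Pi_j\zeta\|^2\in[0,1]$ does not depend on $v$. Apply Taylor's formula, and let $T\to\infty$ along a subsequence on which $a$ converges. ∎

Put $L=1+\log H$ and $\ell=\log(1/\delta)$. In Theorem 1 and its proof all constants are absolute.

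> **Algorithm 1. Stability analysis from complex gains**
>
> 1. If $N<C_0H^2J^3L^6$, return "Undetermined".
> 2. Set $M=\lceil L\sqrt{JN}\rceil$ and $\tau_t=\sqrt{2/(N+1)}\,\sin(\pi t/(N+1))$. Compute
> $$Y(\omega)=\sum_{t=1}^N\tau_ty_te^{-i\omega t},\qquad \hat s_j=M\int_{\Omega_j}|Y|^2 .$$
> 3. Let $\hat S$ be the step function whose value on $\Omega_j$ is $\hat s_j$ clipped to $[1/4,4H]$.
> 4. Set $\epsilon_N=C_0\big(\sqrt{(JL^2+\ell)/N}+L\ell/N\big)$.
> 5. Return "Stable" if $\theta(\hat S)>\theta_*+\epsilon_N$, "Unstable" if $\theta(\hat S)<\theta_*-\epsilon_N$, and "Undetermined" otherwise.

**Theorem 1 (Analysis from Complex Gains).** *There is an absolute constant $C_0$ such that, for every log-concave loss curve, every $S\in\mathcal S(H,J)$ and every $N\ge C_0H^2J^3L^6$,*

$$\mathbb P\big(|\theta(\hat S)-\theta(S)|\le\epsilon_N\big)\ge1-\delta .$$

*In particular, for every $N$, Algorithm 1 gives a wrong answer with probability at most $\delta$.*

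**Proof.** *Bias.* Let $\chi(\omega)=\sum_t\tau_te^{-i\omega t}$, so that $\int|\chi|^2=1$. Two summations by parts give $|\chi(\omega)|^2\le CN^{-3}\omega^{-4}$ for $|\omega|\le\pi$. For large $C_0$ we have $HM^3\le N^2$, and so

$$\eta:=\int_{|\omega|\ge2\pi/M}|\chi|^2\le C(M/N)^3\le \frac{C}{HN}\le\frac12 .$$

Let $s_j=\mathbb E\hat s_j=M\int_{\Omega_j}S*|\chi|^2\in[1,H]$ and $u_j=\log s_j$. Let $\Omega_j^+$ be the union of $\Omega_j$ and its two neighbors. Then

$$(1-\eta)\inf_{\Omega_j^+}S\le s_j\le\sup_{\Omega_j^+}S+H\eta .$$

The total variation of $\log S$ is at most $2JL$, so its oscillations over the arcs $\Omega_j^+$ sum to at most $6JL$. By (4),

$$|\theta(S_u)-\theta(S)|\le 6JL/M+C/N. \tag{7}$$

Call $j$ *good* if the oscillation over $\Omega_j^+$ is at most $\log2$. At most $9JL$ indices are not good. For good $j$ we have $\sup_{\Omega_j^+}S\le4s_j$.

*Fluctuations.* By the spectral representation of $y$, the function $Z=\sum_{j\text{ good}}s_j^{-1/2}\mathbf 1_{\Omega_j}Y$ is the image of complex white noise under the finite-rank operator

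$$\mathcal Tg=\sum_{j\text{ good}}s_j^{-1/2}\mathbf 1_{\Omega_j}\cdot\big(\chi*(\sqrt S\,g)\big).$$

In the $j$-th term, split $g$ into its parts on and off $\Omega_j^+$. Convolution with $\chi$ has squared norm $\max_t\tau_t^2\le2/N$, so the first parts have total squared norm at most $24\|g\|^2/N$. By Cauchy–Schwarz, the second parts have total squared norm at most $H\eta\|g\|^2$. Hence $\|\mathcal T\|^2\le C/N$.

For good $j$ put $X_j=\hat s_j/s_j=M\|\mathbf 1_{\Omega_j}Z\|^2$ and $d_j=|\sqrt{X_j}-1|$. All sums below run over good $j$. Each $X_j$ is a combination of independent unit exponentials, with nonnegative weights that sum to one and are at most $CM/N$. Since $d_j\le|X_j-1|$, it follows that $\mathbb Ed_j^2\le CM/N$ and $\mathbb Ed_j^4\le C(M/N)^2$.

The quantities $(M^{-1}\sum d_j^2)^{1/2}$ and $(M^{-1}\sum(d_j-\frac14)_+^2)^{1/2}$ are 1-Lipschitz functions of $Z$, and $(d-\frac14)_+\le d^2$. Gaussian concentration [22] gives, with probability at least $1-2\delta/3$,

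$$\frac1M\sum d_j^2\le C\,\frac{M+\ell}N,\qquad \frac{\#\{j\text{ good}:d_j>\frac12\}}M\le C\Big(\frac{M^2}{N^2}+\frac\ell N\Big). \tag{8}$$

Take $a$ from Lemma 1 at the deterministic point $u$. The variable $M^{-1}\sum a_jX_j$ is again a combination of independent exponentials, with weights at most $C/N$ and of sum at most one. Bernstein's inequality gives, with probability at least $1-\delta/3$,

$$\Big|\frac1M\sum a_j(X_j-1)\Big|\le C\big(\sqrt{\ell/N}+\ell/N\big). \tag{9}$$

*Conclusion.* Let $v_j=\log X_j$ if $j$ is good and $d_j\le\frac12$, and let $v_j=0$ otherwise. In the first case no clipping occurs, and $\hat S=S_{u+v}$ on $\Omega_j$. In the second case the logarithms of these two functions differ by at most $2L$. By (4) and (8),

$$|\theta(\hat S)-\theta(S_{u+v})|\le CL\big(JL/M+M^2/N^2+\ell/N\big).$$

For every good $j$ we have $|v_j-(X_j-1)|+v_j^2\le Cd_j^2$. So (5), (8) and (9) give

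$$|\theta(S_{u+v})-\theta(S_u)|\le C\big(\sqrt{\ell/N}+(M+\ell)/N\big).$$

Add these two bounds to (7), note that $LM\le N$, and substitute the value of $M$. ∎

From here on $c$ and $C$ denote positive constants that depend only on $\psi$, $\rho(A)$ and $J$. They do not depend on $H$, $\Delta$ or $\delta$.

**Corollary 1 (Sample Complexity with Phase).** *If $\psi$ is log-concave and $\Delta\le c/(HL^2)$, then*

$$c\,\frac{\log(1/\delta)}{\Delta^2}\le N_{\rm gain}\le C\,\frac{L^2+\log(1/\delta)}{\Delta^2}.$$

**Proof.** At the sample size on the right, Theorem 1 applies and $2\epsilon_N<\Delta$. For the left inequality, (3) provides constant spectra $s_\pm=s_0+O(\Delta)$ with $\theta(s_\pm)=\theta_*\pm\Delta$. The Kullback–Leibler divergence between their records is at most $CN\Delta^2$. The two error probabilities of any test then sum to at least $\frac12e^{-CN\Delta^2}$ [23, Ch. 2]. ∎

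**Remark 1.** Log-concavity enters only through (5). For any loss curve, (4) and (8) give $|\theta(S_{u+v})-\theta(S_u)|\le C\sqrt{(M+\ell)/N}$. Taking $M$ of order $JL^2/\Delta$ then yields $N_{\rm gain}=O(\Delta^{-3})$ for fixed $H$, $J$ and $\delta$.

### 3.2 Limits of Stability Analysis Using Signal Strengths

We now come to the main result.

**Theorem 2 (Sample Complexity without Phase).** *For every loss curve and all $\Delta\le cH^{-24}$,*

$$N_{\rm packet}\ge N_{\rm strength}\ge\exp\big(c\sqrt H\,\log^2(1/\Delta)\big).$$

The proof uses a spectrum with two peaks separated by a sharp notch, on which we place a small fast ripple. The position of the ripple affects the burst exponent. The signal strengths depend on that position only through moments of very high order.

Let $z$ be standard complex Gaussian, let $h\in\mathbb C$, and put $X=|h|^2/s$. With respect to the unit exponential law, $|h+\sqrt sz|^2/s$ has the Rice density

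$$e^{-X}I_0(2\sqrt{Xr})=\sum_{n\ge0}\frac{(-X)^n}{n!}\mathcal L_n(r). \tag{10}$$

Here $I_0$ is the modified Bessel function and the $\mathcal L_n$ are the orthonormal Laguerre polynomials. This law is a Poisson($X$) mixture of gamma laws, so its derivative in $X$ is a difference of two probability measures.

The first lemma shows that every loss curve responds to a weak spectral component as the exponential curve does.

**Lemma 2.** *Let $s\in[1,s_0]$, and let $f\ge0$ be bounded with $p=\int f$. Then*

$$\Big|\theta(s+f)-\theta(s)-\int\log(1+\kappa(s)f)\Big|\le Cp^2 .$$

**Proof.** Write $y=h+\sqrt sz$, where $h$ has spectrum $f$ and $z$ is independent white noise. For $h\in\mathbb C$ define $U(h)$ by $\mathbb E\psi(|h+\sqrt sz|)=e^{-\theta(s)-U(h)}$. Anderson's inequality shows that $U$ is nondecreasing in $|h|$. By (10) and (3), it is a smooth function of $|h|^2$ with slope $\kappa(s)$ at zero, and $0\le U\le|h|^2$. Hence $|U(h)-\kappa(s)|h|^2|\le C|h|^4$ for all $h$.

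Let $U_\lambda=(1-\lambda)\kappa(s)|h|^2+\lambda U$ for $\lambda\in[0,1]$. Then

$$\Big|\frac d{d\lambda}\log\mathbb E\,e^{-\sum_{t\le T}U_\lambda(h_t)}\Big|\le C\sum_{t\le T}\mathbb E_\lambda|h_t|^4,$$

where $\mathbb E_\lambda$ refers to the law of $h$ weighted by $\prod_te^{-U_\lambda(h_t)}$. Each factor is nonincreasing in $|h_t|$, so the correlation inequality gives $\mathbb E_\lambda|h_t|^4\le\mathbb E|h_t|^4=2p^2$. At $\lambda=0$ the expectation on the left equals $1/\det\Sigma_T(1+\kappa(s)f)$. Integrate over $\lambda$, divide by $T$ and apply Szegő's theorem. ∎

We now construct the spectra. For an integer $d\ge2$, let $D=4d$ and

$$F_d(\omega)=\Big(\frac{\sin(d\omega/2)}{d\sin(\omega/2)}\Big)^4,\qquad u(\omega)=\frac1{Z_d}\int_\omega^\pi F_d(\nu)\sin\nu\,d\nu,$$

where $Z_d$ is chosen so that $u(0)=1$. Put

$$g=u(1-u),\qquad v=(g'/D)^2,\qquad f_\varphi=Hg+\varepsilon v\cos(K\omega+\varphi),\qquad \varepsilon=D^{-1/4}. \tag{11}$$

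The functions $g$ and $v$ are even real trigonometric polynomials, of degrees at most $D$ and $2D$. Write $\kappa=\kappa(s_0)$.

**Lemma 3.** *There are constants $c_1,D_0$ with the following property. Let $D\ge\max(D_0,H^{16})$ and $m=\lfloor c_1\sqrt H\log D\rfloor$. Then one can choose $s\in[1,s_0]$ and an integer $K$ with*

$$2(m+1)D<K\le2(m+2)D$$

*so that:*

1. *For all $\varphi$ we have $f_\varphi\ge0$, $\;p:=\int f_\varphi=H\int g\le CH/D$, and $s+f_\varphi\in\mathcal S(H,2)$.*
2. *The exponents $\theta(s+f_0)$ and $\theta(s+f_\pi)$ lie on opposite sides of $\theta_*$, each at distance at least $\frac\kappa2D^{-3/2}$.*

**Proof.** *Shape.* We have $F_d(\omega)\le\min\{1,(\pi/(d\omega))^4\}$ on $[0,\pi]$, and $F_d\ge(2/\pi)^4$ on $[0,\pi/d]$. Thus $Z_d$ is of order $d^{-2}$ and $u(\omega)\le C/(d\omega)^2$, which gives $\int g\le C/D$. On $[0,\pi]$ the function $u$ decreases from 1 to 0. So $0\le g\le\frac14$, and $g$ has two peaks on the circle.

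Bernstein's inequality for trigonometric polynomials gives $|g'|\le D/4$ and $|g''|\le D^2/4$. As $g\ge0$, we have $g'^2\le2\|g''\|_\infty g$, and hence $v\le g$. It follows that $0\le f_\varphi\le H/2$. Moreover,

$$f_\varphi'=g'\Big[H+\frac{2\varepsilon g''}{D^2}\cos(K\omega+\varphi)-\frac{\varepsilon Kg'}{D^2}\sin(K\omega+\varphi)\Big].$$

The bracket is at least $H-\varepsilon(m+3)/2$, which is positive for large $D_0$. So $f_\varphi$ also has two peaks. The ripple has mean zero because $K>2D$. This proves part 1 for any admissible $s$ and $K$.

*Choice of $K$.* Let $b=\kappa H$ and $\Phi=v/(1+bg)$. We locate a pole of $\Phi$ close to the real axis. For $t\ge0$,

$$u(it)=1+E(t),\qquad E(t)=\frac1{Z_d}\int_0^tF_d(i\nu)\sinh\nu\,d\nu .$$

The Fourier coefficients of $F_d$ are nonnegative, so $F_d(i\nu)$ increases from 1. Hence $E$ is convex and $E(t)\ge cD^2t^2$. Now $g(it)=-G(t)$, where $G=E+E^2$ is convex and increasing. Define $t_0$ by $G(t_0)=1/b$. Convexity gives $G'(t_0)\ge G(t_0)/t_0$, so

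$$1+bg(it_0)=0,\qquad t_0\le\frac C{D\sqrt H},\qquad |v(it_0)|=\frac{G'(t_0)^2}{D^2}\ge\frac cH. \tag{12}$$

Let $K_0=2(m+1)D$. Choose $K\in(K_0,K_0+2D]$ to maximize $|\hat\Phi_K|$, where $\hat\Phi_K=\int\Phi\cos K\omega$. Let $P$ be the Fourier sum of $\Phi$ of degree $K_0$, and set

$$Q=v-(1+bg)P=(1+bg)(\Phi-P).$$

The two expressions show that $Q$ contains only the $4D$ frequencies $K_0-D<|n|\le K_0+D$. Its coefficients therefore involve only the $4D$ numbers $\hat\Phi_n$ with $K_0<|n|\le K_0+2D$. Hence $\|Q\|_2\le(1+b)\sqrt{4D}\,|\hat\Phi_K|$, and Cauchy–Schwarz gives

$$|v(it_0)|=|Q(it_0)|\le4D(1+b)\,|\hat\Phi_K|\,e^{(K_0+D)t_0}.$$

By (12), if $c_1$ is small enough and $D_0$ is large enough,

$$|\hat\Phi_K|\ge\frac c{H^2D}\,e^{-Cm/\sqrt H}\ge cD^{-1-1/8-1/16}\ge D^{-5/4}. \tag{13}$$

*The gap.* The functions $1+\kappa f_0$ and $1+\kappa f_\pi$ equal $(1+bg)(1\pm\kappa\varepsilon\Phi\cos K\omega)$. Since $0\le\Phi\le g$, expanding the logarithm gives

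$$\int\log(1+\kappa f_0)-\int\log(1+\kappa f_\pi)=2\kappa\varepsilon\hat\Phi_K+O(\varepsilon^3/D).$$

By (13), the main term has modulus at least $2\kappa D^{-3/2}$. The error is $O(D^{-7/4})$.

Let $s\in[s_0-2p/\kappa,s_0]$, an interval contained in $[1,s_0]$ for large $D_0$. Then $\kappa(s)=\kappa+O(p)$, so Lemma 2 remains valid with $\kappa$ in place of $\kappa(s)$. As $p^2\le CD^{-15/8}$, we obtain

$$|\theta(s+f_0)-\theta(s+f_\pi)|\ge\kappa D^{-3/2}.$$

By Lemma 1, the average of these two exponents is continuous in $s$ and lies in $[\theta(s),\theta(s)+p]$. It is therefore at least $\theta_*$ at the right end of the interval and at most $\theta_*$ at the left end. Choose $s$ so that it equals $\theta_*$. ∎

It remains to show that these two channels cannot be told apart. Applying moment matching to the whole record would lose a power of $N$ for each moment. We instead differentiate in $\varphi$ and match moments locally, which loses only one factor of $N$.

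**Lemma 4.** *In the setting of Lemma 3, with $D_0$ large enough, let $\mathbb E_\varphi$ denote expectation under the spectrum $s+f_\varphi$. For every $N$ and every measurable function $\Psi$ of $(|y_1|,\dots,|y_N|)$ with values in $[0,1]$,*

$$|\mathbb E_0\Psi-\mathbb E_\pi\Psi|\le100\,N\,D^{1-m/4}.$$

**Proof.** Write $y=h+\sqrt sz$, where $h$ has spectrum $f_\varphi$ and $z$ is independent white noise. Put $R_{kl}=\mathbb E_\varphi h_k\bar h_l$ and $X_t=|h_t|^2/s$.

*Step 1: short cycles are real.* By (11), $R_{kl}$ vanishes unless $|k-l-\sigma K|\le2D$ for some $\sigma=\sigma_{kl}\in\{-1,0,1\}$. This $\sigma$ is unique, and $R_{kl}$ is $e^{-i\sigma\varphi}$ times a real number that does not depend on $\varphi$.

Consider a nonzero product $R_{t_1t_2}R_{t_2t_3}\cdots R_{t_jt_1}$ with $j\le m+1$. Its lags sum to zero, so $K|\sum\sigma|\le2(m+1)D<K$. Hence $\sum\sigma=0$, and the product is real.

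*Step 2: differentiation.* By (10), $\mathbb E[\Psi\mid h]$ is a smooth function of the variables $X_t$. For $k\ne l$, let $\Psi_{kl}$ be its mixed derivative in $X_k$ and $X_l$. The observation after (10) gives $|\Psi_{kl}|\le4$.

The Gaussian interpolation formula reads

$$\frac d{d\varphi}\mathbb E_\varphi\Psi=\sum_{k,l}\frac{dR_{kl}}{d\varphi}\;\mathbb E_\varphi\frac{\partial^2\,\mathbb E[\Psi\mid h]}{\partial h_k\,\partial\bar h_l}.$$

Here $dR_{kl}/d\varphi=-i\sigma_{kl}R_{kl}$. Combining the terms $(k,l)$ and $(l,k)$ gives

$$\frac d{d\varphi}\mathbb E_\varphi\Psi=\frac2{s^2}\sum_{\sigma_{kl}=1}\operatorname{Im}\mathbb E_\varphi\big[R_{kl}\bar h_kh_l\Psi_{kl}\big]. \tag{14}$$

The sum has at most $5ND$ terms. Fix one of them.

*Step 3: localization.* Let $\Lambda=K+2D$. By the Fejér–Riesz factorization of $f_\varphi$, we may write $h_t=\sum_{j=0}^\Lambda a_j\xi_{t-j}$ with independent standard complex Gaussians $\xi_t$. Condition on all $\xi_t$ with $|t-k|>(m+1)\Lambda$. This fixes $h_t$ outside an interval $V$ of at most $(2m+4)\Lambda\le Cm^2D$ points. On $V$, the process $h$ is a conditional mean plus a circularly symmetric Gaussian vector. For $|t-k|\le m\Lambda$, the conditional mean of $h_t$ is zero and its conditional covariances are still $R_{tt'}$.

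We claim that for every real polynomial $P$ of degree less than $m$ in $X=(X_t)_{t\in V}$,

$$\text{the conditional expectation of }R_{kl}\bar h_kh_lP(X)\text{ is real.} \tag{15}$$

It suffices to treat a product of at most $m-1$ factors $h_t\bar h_t$. In Wick's formula, each unbarred factor is either paired with a barred one or replaced by its mean.

Start at $h_l$. Its mean is zero, so in a nonzero term it is paired with $\bar h_k$ or with some $\bar h_{t_1}$. In the second case, continue from $h_{t_1}$. Each step moves by at most $\Lambda$, so the chain stays within $m\Lambda$ of $k$, where all means vanish. It must therefore end at $\bar h_k$.

Together with $R_{kl}$, the chain contributes $R_{kl}R_{lt_1}\cdots R_{t_jk}$. This is a cycle with at most $m+1$ factors, and it is real by Step 1. For a fixed chain, the sum over the rest of the pairing is the conditional expectation of the product of the remaining factors $|h_t|^2$, which is also real. This proves (15).

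*Step 4: the remainder.* With $h$ fixed outside $V$, expansion (10) and Bessel's inequality give

$$\mathbb E[\Psi\mid h]=\sum_\beta c_\beta\frac{X^\beta}{\beta!},\qquad\sum_\beta c_\beta^2\le1,$$

where $\beta$ runs over multi-indices on $V$. Differentiation only shifts the coefficients, so $\Psi_{kl}$ has an expansion of the same kind. By Cauchy–Schwarz, its homogeneous part of degree $n$ is at most $\|X\|^n$ in modulus, where $\|X\|$ is the Euclidean norm.

Let $P$ consist of the terms of $\Psi_{kl}$ of degree less than $m$. Then

$$|\Psi_{kl}-P|\le6\,(2\|X\|)^m .$$

For $\|X\|\le\frac12$ this follows by summing the tail. For $\|X\|\ge\frac12$ it follows from $|\Psi_{kl}|\le4$ and $\|X\|^n\le2^{-n}(2\|X\|)^m$ for $n<m$.

We have $|R_{kl}|\le p\le1$ and $|h_kh_l|/s^2\le\|X\|$. Using (15) and then removing the conditioning, we find that each term contributes at most $6\,\mathbb E_\varphi(2\|X\|)^{m+1}$ to (14). Each $X_t$ is exponential with mean at most $p$, so Minkowski's inequality gives

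$$\big(\mathbb E_\varphi(2\|X\|)^{m+1}\big)^{1/(m+1)}\le2(m+1)p\sqrt{|V|}\le\frac{CH^2\log^2D}{\sqrt D}\le D^{-1/4}.$$

The derivative (14) is thus at most $30ND^{1-m/4}$ in modulus. Integrate over $\varphi\in[0,\pi]$. ∎

**Proof of Theorem 2.** Let $D$ be the largest multiple of 4 with $\frac\kappa2D^{-3/2}\ge\Delta$. It is of order $\Delta^{-2/3}$, and the hypothesis on $\Delta$ ensures that $D\ge\max(D_0,H^{16})$. Lemma 3 provides a stable and an unstable channel in $\mathcal S(H,2)$, each of margin at least $\Delta$.

Given any test, let $\Psi$ be the conditional probability that it returns "Stable" given the signal strengths. This is the same function for both channels, because the conditional law of the packet outcomes does not involve $S$. Correctness requires $|\mathbb E_0\Psi-\mathbb E_\pi\Psi|\ge3/4$. By Lemma 4, $N\ge D^{m/4-1}/200$. Since $m=\lfloor c_1\sqrt H\log D\rfloor$, the theorem follows. ∎

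**Remark 2.** The bound also covers tests that observe the plant state, which can be simulated from the packet outcomes. It is not caused by slow mixing. Both channels have finite memory $\Lambda=O(\sqrt H\Delta^{-2/3}\log(1/\Delta))$, which is negligible compared with the required length of the record.

### 3.3 Stability Analysis Using Packet Outcomes

We now show that the exponent in Theorem 2 has the right order. The test does not wait for long bursts. It counts simultaneous losses on small, scattered sets of time slots and extrapolates.

**Theorem 3 (Matching Upper Bound).** *For $\psi(r)=e^{-\alpha r^2}$ and $\Delta\le cH^{-24}$,*

$$N_{\rm packet}\le\exp\big(C\sqrt H\log^2(1/\Delta)\big)\,\log(1/\delta).$$

**Proof.** Let $T=\lceil\Delta^{-2}\rceil$ and $G=I+\alpha\Sigma_T(S)$. The eigenvalues of $G$ lie in $[1,1+\alpha H]$.

*A finite window suffices.* Let $\lambda_j$ be the eigenvalues of $\Sigma_T(S)$. Let $\mu_j(\omega)$ be the squared moduli of the Fourier transforms of a corresponding orthonormal basis of eigenvectors. Then $\int\mu_j=1$, $\int S\mu_j=\lambda_j$ and $\sum_j\mu_j=T$. Expand $\log(1+\alpha S)$ to second order around $\lambda_j$, integrate against $\mu_j$ and sum over $j$. With $r_n=\int e^{in\omega}S$, formula (2) gives

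$$|\log\det G-T\theta(S)|\le\frac{\alpha^2}2\Big(T\int S^2-\sum_j\lambda_j^2\Big)=\frac{\alpha^2}2\sum_n\min(|n|,T)\,|r_n|^2 .$$

The total variation of $S$ is at most $2JH$, so $|r_n|\le JH/|n|$. The right side is therefore at most $CH^2\log T\le T\Delta/4$.

*Few moments suffice.* The Chebyshev coefficients of the logarithm on $[1,1+\alpha H]$ decay geometrically, with ratio at most $1-c/\sqrt H$. Hence there is a polynomial $P$ of degree $m=\lceil C\sqrt H\log(1/\Delta)\rceil$ that approximates the logarithm to within $\Delta/4$ on this interval. Since $P$ is bounded by a constant on $[1,1+\alpha]$, its coefficients are at most $C^m$ in modulus. We now have

$$|T^{-1}\operatorname{tr}P(G)-\theta(S)|\le\Delta/2. \tag{16}$$

*The moments come from small loss patterns.* For $V\subset\{1,\dots,T\}$, the probability that all packets in $V$ are lost is $\pi_V=1/\det G_V\ge(1+\alpha H)^{-|V|}$, where $G_V$ is the principal submatrix. Put $e_j=\sum_{|V|=j}1/\pi_V$. Then, for small $z$,

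$$\log\Big(1+\sum_{j\ge1}e_jz^j\Big)=\log\det(I+zG)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\operatorname{tr}(G^j)\,z^j .$$

So $e_1,\dots,e_m$ determine $\operatorname{tr}G,\dots,\operatorname{tr}G^m$.

Let $\Gamma=T(1+\alpha H)$, so that $e_j\le\Gamma^j$. Suppose that every $1/\pi_V$ with $|V|\le m$ is known to relative error $\zeta\le\frac12$. On $|z|\le1/(4\Gamma)$, the sum $\sum_{j\le m}e_jz^j$ and its estimate have modulus at most $\frac12$ and differ by at most $\zeta/3$. By Cauchy's estimate, the resulting error in $\operatorname{tr}G^j$ is at most $j(4\Gamma)^j\zeta$. Since $\Gamma\le C\Delta^{-3}$, estimating all these $\pi_V$ to additive accuracy

$$\zeta_0=\exp(-Cm\log(1/\Delta))$$

determines $T^{-1}\operatorname{tr}P(G)$ to within $\Delta/4$.

*Estimating the patterns.* Cut the record into $n$ blocks of length $T$. Let $\hat\pi_V$ be the fraction of blocks in which all packets at the positions $V$ are lost. Given $y$, the blocks are independent, and Hoeffding's inequality controls $\hat\pi_V-\mathbb E[\hat\pi_V\mid y]$. The function $\mathbb E[\hat\pi_V\mid y]$ is $\sqrt{\alpha/n}$-Lipschitz in $y$, and the covariance of $y$ has norm at most $H$. Together with Gaussian concentration, this gives

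$$\mathbb P(|\hat\pi_V-\pi_V|>\zeta_0)\le4\exp(-cn\zeta_0^2/H).$$

There are at most $(T+1)^m$ sets $V$. By a union bound, a record of length $nT\le\exp(Cm\log(1/\Delta))\log(1/\delta)$ makes all the estimates accurate with probability at least $1-\delta$. By (16), $\theta(S)$ is then known to within $3\Delta/4$, and comparison with $\theta_*$ gives the correct answer. ∎

## 4 Discussion

The two kinds of data also differ in their dependence on the dynamic range. With the phase, $H$ enters the sample complexity through $\log^2H$. Without it, $\sqrt H$ appears in the exponent. Letting $H$ grow like $\Delta^{-1/24}$ separates $O(\Delta^{-2}\log^2(1/\Delta))$ complex gains from at least $\exp(\Delta^{-1/48})$ signal strengths, for log-concave curves and fixed $\delta$.

The results have limits. Theorem 2 concerns small margins, and neither its constants nor the power 24 have been optimized. It is a worst-case statement over two-peaked spectra, so it does not rule out efficient packet-based tests when the shape of the spectrum is known. The matching upper bound is proved only for the exponential loss curve, and other curves may be harder still. Finally, we count samples and not computation. For a general curve, evaluating $\theta(\hat S)$ in Algorithm 1 requires numerical integration.

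## 5 Conclusions

We studied how much channel data is needed to decide the stability of a networked control system over Rayleigh fading with an unknown Doppler spectrum. For log-concave loss curves, complex gains retain the inverse-square dependence on the margin that holds for independent losses. Packet outcomes and signal strengths require superpolynomially many samples for every loss curve in our model. For the exponential curve we determined the logarithm of that number up to a constant factor.

Open directions include matching upper bounds for other loss curves, fading with a line-of-sight component, and plants that are not reset by a successful transmission.
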